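\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand\E{\mathbb E}
\newcommand\I{\mathbb I}
\newcommand\cA{\mathcal A}
\newcommand\cS{\mathcal S}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\sf Sharp Regret for Bandit ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian Computation (ABC) becomes cheaper when the parameter space is cut into $K$ boxes and the sampler learns how often to propose from each. For a large budget $T$ and acceptance rates of at least $\gamma$, O'Hagan, Kim and Ro\v{c}kov\'a placed the minimax regret of this bandit problem between $K^2/(\gamma T)$ and $K^2\log^2(T)/(\gamma T)$, using forced exploration for the upper bound. We close this gap. For any prior and any regular utility, the minimax regret is $(\kappa^*+o(1))\log(T)/T$ with an explicit $\kappa^*$, and the inner loop of ABC-Tree attains it without forced exploration. For equal prior masses and the two utilities of ABC-Tree, we also determine the minimax regret up to universal constants for every $K$, every $T$ and every $\gamma\le1/20$. Under posterior matching, the factor $K^2$ disappears. Under sampling efficiency, it can grow to $K^3$, there is an intermediate regime with regret of order $(K/(\gamma T))^{2/3}$, and the untuned inner loop is optimal in all regimes.
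\end{abstract}

\section{Introduction}
A likelihood-free sampler pays for every simulation, including the many that it rejects. A good proposal distribution reduces this waste, but the best proposal depends on the posterior that one is trying to compute. It has to be learned while the sampler runs. In this work, we determine how much this learning must cost.

Adaptive proposals have a long history in ABC. Sequential Monte Carlo methods \citep{sisson,beaumont} build each proposal from the previous population of accepted parameters. \citet{alsing} measure a proposal by its sampling efficiency, which weighs the acceptance rate against the variability of the importance weights, and characterize the optimum for a known posterior. The work closest to ours is ABC-Tree of \citet{okr}, who treat the boxes of a tree partition as bandit arms and define a regret for the resulting sequence of proposals. Their main theorem bounds the minimax regret from both sides, with a gap of $\log^2T$. It requires a sufficiently large budget, equal prior masses and an added initialization phase. We are not aware of a later improvement.

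Several related bandit problems also have a distribution over arms as their target. Examples are stratified sampling \citep{carpentier} and exposure in proportion to merit \citep{fair}. For importance sampling on a partition, \citet{daisee} bound the cumulative Kullback--Leibler (KL) regret of an optimistic rule by $O(\sqrt T\log^{3/4}T)$. For KL-regularized bandits, \citet{ji} give upper and lower bounds that agree up to logarithmic factors. Greedy sampling is also known to work there when the regularization keeps the policy close to a reference distribution \citep{wu,whw}. These results concern other losses. In particular, sampling efficiency is a ratio of two unknown quantities, and its curvature is set by the unknown acceptance rates.

We make three contributions. First, we find the exact asymptotic regret for a general prior and utility, and show that the original inner loop of ABC-Tree attains it. Second, we find the minimax rate for sampling efficiency at every budget, with no logarithmic gap, and show that the same inner loop attains it. Third, we do the same for posterior matching with a thresholded inner loop.

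Section \ref{sec:abc} sets up the problem and outlines our approach. Section \ref{sec:main} presents the results, and Section \ref{sec:end} discusses their scope. The theorems are proved in Appendix \ref{sec:proofs}.

\section{Approximate Bayesian Computation on a Partition}\label{sec:abc}
Fix an ABC tolerance and a partition of the parameter space into boxes $\Omega_1,\dots,\Omega_K$, $K\ge2$, with prior masses $\pi_k>0$. Let $\mu_k$ be the probability that a draw from the prior restricted to $\Omega_k$ is accepted. The ABC posterior mass of $\Omega_k$ is then $p_k=\pi_k\mu_k/\sum_j\pi_j\mu_j$ \citep[Lemma 1]{okr}.

In round $t$, an algorithm $\cA$ chooses a proposal $q^{(t)}$ in the probability simplex $\cS^K$, using the past and possibly an independent random seed. It draws a box $I^{(t)}\sim q^{(t)}$ and observes $Y^{(t)}\sim\mathrm{Bernoulli}(\mu_{I^{(t)}})$. We write $N_k^{(t)}$ for the number of draws from box $k$ before round $t$. We imagine the outcomes of each box generated in advance, and write $H_k(n)\sim\mathrm{Bin}(n,\mu_k)$ for the number of acceptances among the first $n$ of them.

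Proposals are judged by a utility $\omega_\mu(q)$ that depends on $\mu$ through $p$. The two utilities analyzed in \citep{okr} are \emph{posterior matching} and \emph{sampling efficiency},
\begin{equation}\label{eq:util}
\omega^1_\mu(q)=-\|q-p\|_2^2,\qquad
\omega^2_\mu(q)=\frac{\sum_kq_kp_k/\pi_k}{\sum_kp_k\pi_k/q_k},
\end{equation}
where $\omega^2_\mu(q)=0$ if some $q_k=0$. Let $q^*=q^*(\mu)$ maximize $\omega_\mu$, and let $L_\mu(q)=\omega_\mu(q^*)-\omega_\mu(q)$ be the loss. The regret and the minimax regret are
\[
R_T(\cA,\mu)=\frac1T\sum_{t=1}^T\E L_\mu(q^{(t)}),\qquad
R_T^*=\inf_\cA\sup_{\mu\in[\gamma,1]^K}R_T(\cA,\mu).
\]
The algorithms in the infimum may know $\gamma$ and $T$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\subsection{ABC-Tree Revisited}
The inner loop of ABC-Tree \citep[Algorithm 1]{okr}, started from uniform Beta priors, plugs the posterior means of the acceptance rates into $q^*$:
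\begin{equation}\label{eq:plug}
q^{(t)}=q^*(\eta^{(t)}),\qquad \eta_k^{(t)}=\eta_k(N_k^{(t)}),\qquad \eta_k(n)=\frac{1+H_k(n)}{2+n}.
\end{equation}
We call this algorithm $\cA_0$. It uses neither $\gamma$ nor $T$. Theorem 3.1 of \citep{okr} concerns a variant $\cA'$ that first draws $K\gamma^{-1}\log^2T$ times from every box. For $\pi_k=1/K$ and sufficiently large $T$, it states that
\begin{equation}\label{eq:old}
\frac{K^2}{\gamma T}\lesssim R_T^*\le\sup_{\mu\in[\gamma,1]^K}R_T(\cA',\mu)\lesssim\frac{K^2\log^2T}{\gamma T}.
\end{equation}

\subsection{Our Approach: Errors Weighted by the Proposal}
Forced exploration guards against an underestimated box that is rarely revisited. Our finite-budget analysis does not need this guard. We bound the loss in each round by the estimation errors of the boxes, weighted by the current proposal. The error of a box is thus charged only when that box is drawn, and the sum over rounds becomes a sum over the sample sizes of each box. Inequalities of this shape are known for inverse-gap weighting \citep{foster} and for optimistic KL-regularized bandits \citep{ji}. Our main technical step is to prove one for the plug-in maximizer of the ratio $\omega^2$, in a form sharp enough to give the exact rate.

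Our lower bounds apply the van Trees inequality \citep{gill} in every round under a single prior, as \citet{keskin} do for dynamic pricing. The new ingredient is the choice of hard instances.

\section{Sharp Regret of the Inner Loop}\label{sec:main}
We first let $T$ grow with everything else fixed. We then allow $K$, $\gamma$ and $T$ to vary freely.

\subsection{Long Runs: The Exact Constant}
An exact constant involves derivatives of the utility. We therefore replace the local quadratic and Lipschitz conditions of \citep{okr} by the following.

\begin{assumption}\label{ass}
The map $(\mu,q)\mapsto\omega_\mu(q)$ is continuous on $(0,\infty)^K\times\cS^K$, and twice continuously differentiable where all $q_k>0$. The maximizer $q^*(\mu)$ is unique, and $q_k^*\ge c\,p_k$ for a constant $c>0$. The quadratic form $Q_\mu(z)=-\frac12z'\nabla_q^2\omega_\mu(q^*)z$ is positive definite on $\{z:\sum_kz_k=0\}$.
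\end{assumption}

Both utilities in \eqref{eq:util} satisfy Assumption \ref{ass} for every prior. This is immediate for $\omega^1$ and is part of Lemma \ref{lem:geo} for $\omega^2$. By uniqueness and the implicit function theorem, $q^*$ is continuously differentiable. With $\partial_k=\partial/\partial\mu_k$, define
\[
\kappa(\mu)=\sum_{k=1}^K\frac{\mu_k(1-\mu_k)}{q_k^*(\mu)}\,Q_\mu\big(\partial_kq^*(\mu)\big),\qquad
\kappa^*=\max_{\mu\in[\gamma,1]^K}\kappa(\mu).
\]

\begin{thm}\label{thm:const}
Fix $K$, $\pi$, $\gamma\in(0,1)$ and a utility satisfying Assumption \ref{ass}, and let $T\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly over $\mu\in[\gamma,1]^K$, we have $\frac{T}{\log T}R_T(\cA_0,\mu)\to\kappa(\mu)$.
\item[(b)] For every nonempty open set $U\subset(0,1)^K$,
\[
\liminf_{T\to\infty}\frac{T}{\log T}\inf_\cA\sup_{\mu\in U}R_T(\cA,\mu)\ge\sup_{\mu\in U}\kappa(\mu).
\]
\end{enumerate}
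Consequently $R_T^*=(\kappa^*+o(1))\log(T)/T$, and $\cA_0$ attains this value. For $\omega^1$ and $\pi_k=1/K$,
\[
\kappa^*=\frac{K-1}{K}\cdot\frac{1-\gamma}{\gamma}.
\]
\end{thm}
\begin{proof} See Section \ref{sec:p1}. \end{proof}

Thus neither bound in \eqref{eq:old} has the correct order in $T$. By part (b), even advance knowledge of a small neighborhood of $\mu$ cannot improve on the worst-case constant of $\cA_0$ over that neighborhood.

\subsection{Finite Budgets: Sampling Efficiency}
Tree partitions can have many leaves, so we also want results in which $K$ and $1/\gamma$ may be large relative to the budget. Write $\omega_\mu^2=A_\mu/B_\mu$, where
\[
A_\mu(q)=\sum_kq_k\mu_k,\qquad B_\mu(q)=\sum_k\pi_k^2\mu_k/q_k.
\]
Let $A^*$, $B^*$ and $\omega^*=A^*/B^*$ be the values at $q^*$, and put $\mu_{\max}=\max_k\mu_k$. By the Cauchy--Schwarz inequality, $B_0=(\sum_k\pi_k\sqrt{\mu_k})^2$ is the minimum of $B_\mu$. In the next lemma, the optimality equation and the bounds on $A^*$ are due to \citet{alsing}.

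\begin{lemma}\label{lem:geo}
The utility $\omega^2$ satisfies Assumption \ref{ass}, and
\begin{gather}
d_k:=1-\frac{\mu_k}{2A^*}=\frac{\pi_k^2\mu_k}{2B^*(q_k^*)^2}\in(0,1),\qquad\sum_kd_kq_k^*=\frac12,\label{eq:foc}\\
\mu_{\max}/2<A^*\le\mu_{\max},\qquad B_0\le B^*\le4B_0.\label{eq:AB}
\end{gather}
For $q$ with positive entries, let $\chi(q)=\sum_kd_k(q_k-q_k^*)^2/q_k$. Then
\begin{equation}\label{eq:chi}
\frac{L_\mu(q)}{\omega^*}=\frac{2B^*}{B_\mu(q)}\,\chi(q)\ge\frac{\chi(q)}{1+\chi(q)}.
\end{equation}
\end{lemma}
\begin{proof}
The utility is continuous and vanishes on the boundary, so it has an interior maximizer $q^*$. There, the partial derivative $\mu_k/A^*+\pi_k^2\mu_k/(B^*(q_k^*)^2)$ of its logarithm does not depend on $k$. Averaging with weights $q_k^*$ shows that it equals $2$. This gives \eqref{eq:foc} and the bounds on $A^*$. The equal mixture of the minimizer of $B_\mu$ and the point mass on a best box has $A_\mu\ge A^*/2$ and $B_\mu\le2B_0$. Optimality of $q^*$ therefore forces $B^*\le4B_0$.

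By \eqref{eq:foc},
\[
\frac{B_\mu(q)}{B^*}-\frac{A_\mu(q)}{A^*}=2\sum_k\frac{d_k(q_k^*)^2}{q_k}-2+2\sum_kd_kq_k=2\chi(q).
\]
Together with $A_\mu(q)\le2A^*$, this proves \eqref{eq:chi}. It also shows that $q^*$ is unique and that $Q_\mu(z)=2\omega^*\sum_kd_kz_k^2/q_k^*$ when $\sum_kz_k=0$. Finally, $B_0\le\sum_j\pi_j\mu_j$, so $(q_k^*)^2\ge\pi_k^2\mu_k/(8B_0)\ge\pi_kp_k^2/8$.
\end{proof}

The number $d_k$ measures the curvature of the loss in box $k$. It can be very small for the best boxes, where an error in $\mu_k$ then moves the plug-in proposal a long way. The next lemma shows that the resulting loss is still controlled by the boxes that the plug-in proposal draws. For $d,\delta>0$, define
\[
\psi_{d,\delta}(e)=\min\big\{e^2/d,\ |e|^{3/2}/\sqrt d\big\}\,\I\{|e|>\delta\}.
\]

\begin{lemma}\label{lem:key}
Consider $\omega^2$. Let $\mu,\eta\in(0,\infty)^K$, $q=q^*(\eta)$ and $e_k=\mu_k/\eta_k-1$, and let $\omega^*$ and $d_k$ refer to $\mu$. For every $\delta>0$,
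\[
\frac{L_\mu(q)}{\omega^*}\lesssim\delta+\sum_kq_k\big\{e_k^2+\psi_{d_k,\delta}(e_k)\big\}.
\]
\end{lemma}
\begin{proof} See Section \ref{sec:eff}. \end{proof}

We measure the budget by $\nu=\gamma T/K$. This is the expected number of acceptances in a box with rate $\gamma$ when all boxes are drawn equally often.

\begin{thm}\label{thm:eff}
Consider $\omega^2$ with $\pi_k=1/K$, and let $W=\min\{K^2,1/\gamma\}$. For all $K\ge2$, $T\ge1$ and $0<\gamma\le1/20$,
\[
R_T^*\asymp\sup_{\mu\in[\gamma,1]^K}R_T(\cA_0,\mu)\asymp\frac{W\log(2+\nu)+K\log(1+\nu^{1/3}/K)}{1+\nu}.
\]
The upper bound holds for all $\gamma\in(0,1]$.
\end{thm}
\begin{proof} See Section \ref{sec:p2}. \end{proof}

The first term is the cost of learning many rarely accepting boxes beside one dominant box. The second is the cost of dividing the proposal among a few nearly tied best boxes. Letting $T\to\infty$ gives $\kappa^*\asymp K(K+W)/\gamma$. This is of order $K^2/\gamma$ for $\gamma\ge1/K$, of order $K/\gamma^2$ for $K^{-2}\le\gamma\le1/K$, and of order $K^3/\gamma$ for $\gamma\le K^{-2}$.

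\begin{exa}
Take $\gamma=1/20$. Then Theorem \ref{thm:eff} reads
\[
R_T^*\asymp\begin{cases}1,&T\le K,\\(K/T)^{2/3},&K\le T\le K^4,\\K^2\log(2+T/K^4)/T,&T\ge K^4.\end{cases}
\]
The logarithmic regime of Theorem \ref{thm:const} therefore begins only after about $K^4$ simulations.
\end{exa}

\subsection{Finite Budgets: Posterior Matching}
With equal prior masses, $p=\mu/S$, where $S=\sum_k\mu_k$. The estimates in \eqref{eq:plug} are biased upward in rarely accepting boxes, and these biases add up in the normalizing constant. Algorithm \ref{alg}, which we call $\cA_1$, estimates $S$ separately by importance weighting. It also soft-thresholds the acceptance counts, in the spirit of \citet{donoho}, so that an isolated acceptance does not attract proposal mass. It uses $\gamma$ but not $T$.

\begin{algorithm}[t]
\caption{Thresholded Inner Loop}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $K$ and $\gamma$. Put $w=\min\{1,1/(K\gamma)\}$ and $\tilde\mu_k(n)=(H_k(n)-3)_+/\max\{n,1\}$.
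\State $\hat S^{(1)}\gets K\gamma$
\For{$t=1,2,\dots$}
\State (Estimate) $x_k\gets\tilde\mu_k(N_k^{(t)})/\hat S^{(t)}$ for $k=1,\dots,K$
\State (Project) $q^{(t)}\gets\arg\min\{\|q-x\|_2: q\in\cS^K,\ \gamma/(2\hat S^{(t)})\le q_k\le w\text{ for all }k\}$
\State (Simulate) Draw $I^{(t)}\sim q^{(t)}$ and observe $Y^{(t)}$
\State (Normalize) $\hat S^{(t+1)}\gets\max\big\{K\gamma,\ t^{-1}\sum_{s\le t}Y^{(s)}/q^{(s)}_{I^{(s)}}\big\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:match}
Consider $\omega^1$ with $\pi_k=1/K$, and let $w=\min\{1,1/(K\gamma)\}$. For all $K\ge2$, $T\ge1$ and $0<\gamma\le1/20$,
\[
R_T^*\asymp\sup_{\mu\in[\gamma,1]^K}R_T(\cA_1,\mu)\asymp\min\left\{w,\ \frac{\log(2+\nu)+w\log(2+\gamma T)}{\gamma T}\right\}.
\]
The upper bound holds for all $\gamma\in(0,1]$.
\end{thm}
\begin{proof} See Section \ref{sec:p3}. \end{proof}

\begin{remark}
Our results are compatible with \eqref{eq:old}, which is asserted only for sufficiently large $T$. They show, however, that neither side of \eqref{eq:old} holds uniformly at budgets polynomial in $K$. For $\omega^1$, we have $R_T^*\lesssim\log(2+\gamma T)/(\gamma T)$ for any number of boxes. For $\omega^2$ with $K\ge5$, $\gamma=K^{-2}$ and $\nu\ge1$, we have $R_T^*\gtrsim K^3/(\gamma T)$.
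\end{remark}

\section{Concluding Remarks}\label{sec:end}
We have determined the cost of learning an ABC proposal on a given partition, exactly for long runs and up to universal constants at every budget. For sampling efficiency, forced exploration, optimism and tuning can improve the worst-case regret of the original inner loop by at most a constant factor. Like \eqref{eq:old}, our results keep the partition and the tolerance fixed, and the finite-budget results assume equal prior masses. Finite-budget rates for unequal masses, and a regret analysis of the outer loop that refines the partition, are natural next steps.

\appendix
\section{Proof of Theorems}\label{sec:proofs}
Two general tools are stated and proved in Section \ref{sec:aux}. Lemma \ref{lem:sum} sums estimation errors weighted by the proposal, and Lemma \ref{lem:vt} is the van Trees inequality for our sampling scheme.

\subsection{Proof of Theorem \ref{thm:const}}\label{sec:p1}
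\paragraph{Setting and notation.} In this subsection only, constants may depend on $K$, $\pi$, $\gamma$ and the utility. They do not depend on $\mu\in[\gamma,1]^K$. Put $M_k(n)=H_k(n)-n\mu_k$, so that
\begin{equation}\label{eq:eta}
\eta_k(n)-\mu_k=\frac{M_k(n)+1-2\mu_k}{n+2}.
\end{equation}

\paragraph{Upper Bound.} We replace the random sample sizes by deterministic ones, as is customary for response-adaptive designs \citep{hu}. Let $t$ be large. By the Azuma--Hoeffding inequality and a union bound, with probability $1-O(t^{-2})$ we have
\begin{equation}\label{eq:good}
|M_k(n)|\le\sqrt n\log t,\qquad\Big|N_k^{(s)}-\sum_{j<s}q_k^{(j)}\Big|\le\sqrt s\log t\qquad\text{for all $k$ and all $n,s\le t$.}
\end{equation}
On this event, $\eta_k(n)\ge\gamma/2$ for $C\log^2t\le n\le t$, while $\eta_k(n)\ge1/(n+2)$ always. Assumption \ref{ass} gives $q_k^{(s)}\ge c\pi_k\eta_k^{(s)}\gtrsim\log^{-2}t$ for all $s\le t$. For $\sqrt t\le s\le t$, it follows that $N_k^{(s)}\gtrsim s/\log^2t$, and hence that $\|\eta^{(s)}-\mu\|_2\lesssim s^{-1/2}\log^2t$. Since $q^*$ is Lipschitz on $[\gamma/2,1]^K$, the same bound holds for $\|q^{(s)}-q^*\|_2$. Using \eqref{eq:good} again,
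\[
|N_k^{(t)}-n_k|\le l:=C'\sqrt t\log^2t,\qquad\text{where }n_k=\lfloor tq_k^*\rfloor\asymp t.
\]
Outside a further event of probability $O(t^{-2})$, Hoeffding's inequality gives $|M_k(n)-M_k(n_k)|\le\sqrt l\log t$ for all $k$ and all $n$ with $|n-n_k|\le l$. By \eqref{eq:eta}, with probability $1-O(t^{-2})$,
\[
\eta_k^{(t)}-\mu_k=z_k+O(t^{-3/4}\log^2t),\qquad z_k=M_k(n_k)/n_k.
\]
The $z_k$ are bounded, independent and centered, with variances $\mu_k(1-\mu_k)/n_k$. By Taylor's theorem, uniformly in $\mu$ as $\eta\to\mu$,
\[
L_\mu(q^*(\eta))=Q_\mu\Big(\sum_k(\eta_k-\mu_k)\,\partial_kq^*(\mu)\Big)+o(\|\eta-\mu\|_2^2).
\]
The loss is bounded, so the exceptional events contribute $O(t^{-2})$. Hence $t\,\E L_\mu(q^{(t)})\to\kappa(\mu)$ uniformly in $\mu$. Summing over $t$ proves (a).

\paragraph{Lower Bound.} Fix $\mu^0\in U$ and $\epsilon\in(0,1)$. Constants may now depend on both. Write $q^0=q^*(\mu^0)$ and $Q=Q_{\mu^0}$, extended to $\mathbb R^K$ by first projecting onto $\{z:\sum_kz_k=0\}$. Give $\mu$ the product prior of Lemma \ref{lem:vt} on a cube in $U$ with center $\mu^0$ and side $h$.

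By Taylor's theorem, there is a ball $\mathcal B$ around $q^0$ such that, for all small $h$, we have $L_\mu(q)\ge(1-\epsilon)Q(q-q^*(\mu))$ for $q\in\mathcal B$ and $\mu$ in the cube. Outside $\mathcal B$, the loss stays bounded away from zero as $h\to0$, by continuity and uniqueness of the maximizer. Put $\bar q=q$ for $q\in\mathcal B$ and $\bar q=q^0$ otherwise. For small $h$, all $\mu$ in the cube and all $q\in\cS^K$, we obtain
\begin{equation}\label{eq:local}
L_\mu(q)\ge(1-\epsilon)\,Q(\bar q-q^*(\mu)),\qquad L_\mu(q)\gtrsim\|q-q^*(\mu)\|_2^2.
\end{equation}

Take any algorithm, and let $\E$ also average over the prior. We may assume that $\sum_{t\le T}\E L_\mu(q^{(t)})\le\kappa(\mu^0)\log T$, since otherwise the desired bound already holds. The second inequality in \eqref{eq:local} and Cauchy--Schwarz then give $\E N_k^{(t)}\le t\,\E q_k^*+C\sqrt{t\log T}$. For $h$ small, then $T$ large, and $\log^2T\le t\le T$, the quantities $J_k$ of Lemma \ref{lem:vt} therefore satisfy
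\[
J_k\le(1+\epsilon)\frac{t\,q_k^0}{\mu_k^0(1-\mu_k^0)}.
\]
Moreover, $\E\partial_kq^*\to\partial_kq^*(\mu^0)$ as $h\to0$. Lemma \ref{lem:vt}(a) and \eqref{eq:local} yield
\[
\E L_\mu(q^{(t)})\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\kappa(\mu^0)-\epsilon}{t}\qquad\text{for }\log^2T\le t\le T.
\]
The choices of $h$ and $T$ do not depend on the algorithm. Summing over $t$ and letting $\epsilon\to0$ proves (b). Since $\kappa$ is continuous, the choice $U=(\gamma,1)^K$ gives the statement about $R_T^*$.

\paragraph{The Constant for $\omega^1$.} Here $Q_\mu=\|\cdot\|_2^2$, $q^*=p=\mu/S$ and $\|\partial_kp\|_2^2=(1-2p_k+\|p\|_2^2)/S^2$. Thus
\[
\kappa(\mu)=\frac{K-2+K\|p\|_2^2}{S}-1+\|p\|_2^2.
\]
Let $y=1-K\gamma/S\in[0,1)$. The vector $p$ is a mixture of the uniform vector, with weight $1-y$, and another probability vector. Hence $\|p\|_2^2\le\{1+(K-1)y^2\}/K$, and substitution gives
\[
\kappa(\mu)\le\frac{K-1}{K\gamma}\Big[1-\gamma-y\{1-(1+\gamma)y+y^2\}\Big]\le\frac{(K-1)(1-\gamma)}{K\gamma}.
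\]
Equality holds at $\mu=(\gamma,\dots,\gamma)$. \qed

\subsection{Proof of Theorem \ref{thm:eff}}\label{sec:p2}
\paragraph{Setting and notation.} Put $y=\nu^{1/3}/K$, so that $T=K^4y^3/\gamma$. We have $B_0\ge\max\{\gamma,\mu_{\max}/K^2\}$ and $\omega^2_\mu(\pi)=1$. By \eqref{eq:AB},
\begin{equation}\label{eq:W}
1\le\omega^*\le\min\{K^2,A^*/\gamma\}\le W.
\end{equation}

\paragraph{Upper Bound.} For $\nu\le1$, the bound $R_T\le W$ suffices. Let $\nu\ge1$, and apply Lemma \ref{lem:key} in every round with $\eta=\eta^{(t)}$. If $\mu_k<A^*$, then $d_k>1/2$ and $\psi_{d_k,\delta}(e)\le2e^2$. We also have $e^2\le1/\nu+(e^2-1/\nu)_+$ and $T/\nu=K/\gamma$. Lemma \ref{lem:sum} now gives
\begin{equation}\label{eq:up}
\frac{TR_T(\cA_0,\mu)}{\omega^*}\lesssim\frac K\gamma\log(2+\nu)+\delta T+\sum_{k:\,\mu_k\ge A^*}\frac{\log(1+\sqrt{d_k/\delta})}{\mu_kd_k}.
\end{equation}
Put $\rho=\omega^*/K^2$ and $\delta=\rho/z^2$, where $z>0$. By \eqref{eq:foc}, $d_k(q_k^*)^2=\rho\mu_k/(2A^*)$, which lies in $[\rho/2,\rho]$ when $\mu_k\ge A^*$. By concavity, $\log(1+cz)\le c\log(1+z)$ for $c\ge1$. The last sum in \eqref{eq:up} is therefore at most
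\[
\frac{2}{\rho A^*}\sum_k(q_k^*)^2\log\Big(1+\frac z{q_k^*}\Big)\le\frac{2\log(1+z)}{\rho A^*}.
\]
It follows that
\[
TR_T(\cA_0,\mu)\lesssim\frac{WK}\gamma\log(2+\nu)+\frac{(\omega^*)^2T}{K^2z^2}+\frac{K^2}{A^*}\log(1+z).
\]
Choose $z=(A^*/\gamma)\max\{y,y^{3/2}\}$. By \eqref{eq:W}, the second term is at most $(K^2/\gamma)\min\{y,1\}$. Since $A^*/\gamma\ge1$, the third is at most $(K^2/\gamma)\log(1+\max\{y,y^{3/2}\})$. Both are $\lesssim(K^2/\gamma)\log(1+y)$. Dividing by $T=K\nu/\gamma$ proves the upper bound.

\paragraph{Lower Bound.} We use the cubes of Lemma \ref{lem:vt}(b). In these, $\mu_k$ ranges over $[a,a(1+r)]$ for $k$ in a set $G$ of $m$ boxes, and the other rates are fixed. Suppose that, throughout the cube and for all $k\in G$,
\begin{equation}\label{eq:cube}
\omega^*\gtrsim\underline\omega,\qquad q_k^*\asymp\frac1m,\qquad d_k\gtrsim r,\qquad\frac{\partial\log q_k^*}{\partial\log\mu_k}\gtrsim\frac1r.
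\end{equation}
Let $C/m$ be an upper bound for these $q_k^*$, and put $\bar q_k=\min\{q_k,C/m\}$. The function $x\mapsto(x-q_k^*)^2/x$ increases for $x\ge q_k^*$, so
\[
\chi(q)\gtrsim rm\sum_{k\in G}(\bar q_k-q_k^*)^2.
\]
The right side is at most $C^2$. Hence \eqref{eq:chi} gives $L_\mu(q)\gtrsim\underline\omega\,rm\sum_{k\in G}(\bar q_k-q_k^*)^2$. This also holds if $q$ has a zero entry, because then $L_\mu(q)=\omega^*$. By Lemma \ref{lem:vt}(b),
\begin{equation}\label{eq:low}
TR_T^*\gtrsim\frac{\underline\omega\,m}{ar}\log\Big(1+\frac{ar^2T}m\Big).
\end{equation}
We verify \eqref{eq:cube} for two families. For its last condition we use Lemma \ref{lem:der} below, which implies
\begin{equation}\label{eq:der}
\frac{\partial\log q_k^*}{\partial\log\mu_k}\ge\frac{1-s_k}{2d_k}-|q_k^*-s_k|,\qquad s_k=\frac{q_k^*}{d_kZ},\qquad Z=\sum_j\frac{q_j^*}{d_j}\ge2.
\end{equation}

\emph{One dominant box.} Take $G=\{2,\dots,K\}$, $a=\gamma$, $r=1$ and $\mu_1=\min\{1,5K^2\gamma\}$. Then $\gamma\le B_0\le14\gamma$, so $\omega^*\ge\mu_1/(8B_0)\gtrsim W$. For $k\in G$ we have $\mu_1\ge20\gamma\ge10\mu_k$, so $d_k\ge9/10$. By \eqref{eq:foc}, $q_k^*\asymp1/K$ and
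\[
(q_k^*)^2\le\frac{\mu_k}{K^2B_0}\le\frac{\mu_k}{(\sqrt{\mu_1}+\sqrt{\mu_k})^2}\le\frac1{16}.
\]
Thus $0\le s_k\le q_k^*\le1/4$, and the derivative in \eqref{eq:der} is at least $1/8$. Now \eqref{eq:low} gives
\begin{equation}\label{eq:first}
R_T^*\gtrsim\frac{W\log(1+\nu)}{\nu}\asymp\frac{W\log(2+\nu)}{1+\nu}.
\end{equation}

\emph{Several nearly tied boxes.} Let $2\le m\le c_0K$, where $c_0\le1$ is a small universal constant. Take $G=\{1,\dots,m\}$, $a=4\gamma$, $r=m^2/(32K^2)$, and $\mu_k=\gamma$ outside $G$. Then $\gamma\le B^*\le32\gamma$, and \eqref{eq:foc} gives
\begin{equation}\label{eq:dq}
\frac1{16K^2}\le d_k(q_k^*)^2\le\frac4{K^2}\qquad\text{for }k\in G.
\end{equation}
From $\mu_{\max}/2<A^*\le\mu_{\max}(\sum_{k\in G}q_k^*+1/4)$, we get $\sum_{k\in G}q_k^*\ge1/4$. So some box in $G$ has $q_k^*\ge1/(4m)$, and hence $d_k\le64m^2/K^2$. Some box in $G$ has $q_k^*\le1/m$, and hence $d_k\ge2r$. Within $G$, we also have $|d_j-d_k|=|\mu_j-\mu_k|/(2A^*)\le r$. Therefore $d_k\asymp r$ for all $k\in G$, and $q_k^*\asymp1/m$ by \eqref{eq:dq}.

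The numbers $q_k^*/d_k$, $k\in G$, are thus comparable. Since $m\ge2$, this implies $1-s_k\gtrsim1$. The derivative in \eqref{eq:der} is then at least $c/r-1$ for a universal $c>0$, which is $\gtrsim1/r$ once $c_0$ is small. So \eqref{eq:cube} holds with $\underline\omega=1$, and \eqref{eq:low} becomes
\[
TR_T^*\gtrsim\frac{K^2}{\gamma m}\log\big(1+(my)^3\big).
\]
Choose $m=\max\{2,\lceil1/y\rceil\}$. If $m\le c_0K$, we obtain $R_T^*\gtrsim K\log(1+y)/\nu$, which together with \eqref{eq:first} proves the lower bound. If $m>c_0K$, then $K<2/c_0$ or $\nu^{1/3}<2/c_0$. In both cases $K\log(1+y)\lesssim\log(2+\nu)$, and \eqref{eq:first} alone suffices. \qed

\subsection{Two Properties of Sampling Efficiency}\label{sec:eff}
\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $\ell=L_\mu(q)/\omega^*$, $V=\sum_kq_ke_k^2$ and $\Delta_k=q_k^*-q_k$, where $q^*=q^*(\mu)$. Since $\ell\le1$, we may assume $V\le1/8$.

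\emph{Step 1: optimality of $q$ for $\eta$.} Let $u_k=\eta_k/A_\eta(q)$ and $v_k=\pi_k^2\eta_k/(B_\eta(q)q_k^2)$. Then $\sum_kq_ku_k=\sum_kq_kv_k=1$, and $u_k+v_k=2$ by \eqref{eq:foc} applied to $\eta$. With $\alpha=\sum_kq_ku_ke_k$ and $\beta=\sum_kq_kv_ke_k$, we have
\[
A_\mu(q)=(1+\alpha)A_\eta(q),\qquad B_\mu(q)=(1+\beta)B_\eta(q),\qquad\alpha^2,\beta^2\le2V\le\tfrac14,
\]
where the last bound is Cauchy--Schwarz. Put $g_k=\pi_k^2\mu_k/(B_\mu(q)q_k^2)$. Multiplying $u_k+v_k=2$ by $1+e_k$ gives
\begin{equation}\label{eq:pert}
2(1+e_k)=(1+\alpha)\frac{\mu_k}{A_\mu(q)}+(1+\beta)g_k.
\end{equation}

\emph{Step 2: an identity for the loss.} Let $a=A^*/A_\mu(q)$, $b=B^*/B_\mu(q)$ and $D=\sum_kg_k\Delta_k^2/q_k^*$. Then $a-b=a\ell$, and \eqref{eq:AB} gives $a\ge1/2$ and $b\le4$. From $\sum_kg_kq_k=1$ and $\sum_kg_kq_k^2/q_k^*=b$, we get
\[
1-b=\sum_k\frac{g_kq_k\Delta_k}{q_k^*},\qquad\sum_kg_k\Delta_k=1-b+D,\qquad(1-b)^2\le bD\le4D,
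\]
again using Cauchy--Schwarz. Multiply \eqref{eq:pert} by $\Delta_k$ and sum over $k$. Since $\sum_k\Delta_k=0$,
\begin{align*}
2\sum_ke_k\Delta_k&=(1+\alpha)(a-1)+(1+\beta)(1-b+D)\\
&=(1+\alpha)a\ell+(1+\beta)D+(\alpha-\beta)(b-1).
\end{align*}
The last term is at most $4\sqrt{2VD}\le D/4+32V$ in absolute value. Hence
\begin{equation}\label{eq:lD}
\ell+D\le8\sum_ke_k\Delta_k+128V.
\end{equation}

\emph{Step 3: a lower bound for $\ell+D$.} By \eqref{eq:pert}, $g_k\le4(1+e_k)$, so $\sum_kq_kg_k^2\le16(1+\sqrt V)^2\le30$. The Cauchy--Schwarz and H\"older inequalities give
\[
b\ge\Big(\sum_kq_k\sqrt{g_k}\Big)^2\ge\frac{(\sum_kq_kg_k)^3}{\sum_kq_kg_k^2}\ge\frac1{30}.
\]
Put $r_k=|\Delta_k|/q_k$. By \eqref{eq:chi}, $\ell=2b\sum_kd_kq_kr_k^2$. By \eqref{eq:foc}, $g_k=2bd_k(q_k^*/q_k)^2$, so $D=2b\sum_kd_kq_k^*r_k^2$. Since $q_k+q_k^*\ge q_k\max\{1,r_k\}$,
\begin{equation}\label{eq:cubic}
\ell+D\ge\frac1{15}\sum_kq_kd_k\max\{r_k^2,r_k^3\}.
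\end{equation}

\emph{Step 4: conclusion.} Subtract \eqref{eq:cubic} from twice \eqref{eq:lD}. The boxes with $|e_k|\le\delta$ contribute at most $16\delta\sum_k|\Delta_k|\le32\delta$. As $D\ge0$, we obtain
\[
\ell\le32\delta+256V+\sum_{k:\,|e_k|>\delta}q_k\sup_{r\ge0}\Big[16|e_k|r-\frac{d_k}{15}\max\{r^2,r^3\}\Big].
\]
Keeping only $r^2$ bounds the supremum by a constant times $e_k^2/d_k$. Keeping only $r^3$ bounds it by a constant times $|e_k|^{3/2}/\sqrt{d_k}$.
\end{proof}

\begin{lemma}\label{lem:der}
For $\omega^2$, let $Z=\sum_jq_j^*/d_j$ and $s_k=q_k^*/(d_kZ)$. Then $Z\ge2$ and
\[
\frac{\partial\log q_k^*}{\partial\log\mu_k}=\frac{1-s_k}{2d_k}+(1-2d_k)(q_k^*-s_k).
\]
\end{lemma}
\begin{proof}
The bound $Z\ge2$ follows from $\sum_jd_jq_j^*=1/2$ and Cauchy--Schwarz. By the envelope theorem and \eqref{eq:foc}, $\partial\log\omega^*/\partial\log\mu_k=2c$, where $c=q_k^*(1-2d_k)$. Let $\sigma=\partial\log A^*/\partial\log\mu_k$. Equation \eqref{eq:foc} can be written as $(q_j^*)^2=\pi_j^2\omega^*\mu_j/(2A^*-\mu_j)$. Differentiating it gives
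\[
\frac{\partial\log q_j^*}{\partial\log\mu_k}=c+\frac{\I\{j=k\}-\sigma}{2d_j}.
\]
These derivatives average to zero under $q^*$, so $\sigma=s_k+2c/Z$. Substitute this value and take $j=k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:match}}\label{sec:p3}
\paragraph{Upper Bound.} The constraint set in Algorithm \ref{alg} contains the uniform vector, so the projection exists. We have $\gamma/S\le p_k\le w$, and hence $\|q^{(t)}-p\|_2^2\le\|q^{(t)}\|_2^2+\|p\|_2^2\le2w$. This gives the first term of the minimum.

Given the past, $Y^{(s)}/q^{(s)}_{I^{(s)}}$ has mean $S$ and second moment $\sum_k\mu_k/q_k^{(s)}\le2S\hat S^{(s)}/\gamma$. Also, $\E\hat S^{(s)}\le K\gamma+S\le2S$. Taking the maximum with $K\gamma\le S$ does not increase the distance to $S$. By orthogonality of martingale increments, $\xi_t=\hat S^{(t)}/S-1$ satisfies $\E\xi_t^2\le4/(\gamma(t-1))$ for $t\ge2$. Therefore
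\begin{equation}\label{eq:xi}
\sum_{t\le T}\E\min\{1,\xi_t^2\}\lesssim\gamma^{-1}\log(2+\gamma T).
\end{equation}

Fix a round, drop its index, and put $e_k=\tilde\mu_k(N_k)/\mu_k-1$. Then $x_k=p_k(1+e_k)/(1+\xi)$. Suppose that $|\xi|\le1/10$. Then $p$ lies in the constraint set, and $q_k\ge\gamma/(3S)$. The projection inequality $\|q-p\|_2^2\le\langle x-p,q-p\rangle$ implies
\[
\|q-p\|_2^2\le\sum_kF_k,\qquad F_k=2(x_k-p_k)(q_k-p_k)-(q_k-p_k)^2\le(x_k-p_k)^2.
\]
If $q_k\ge p_k/2$, then $F_k\le3p_k^2(e_k^2+\xi^2)\le6q_kp_ke_k^2+3p_k^2\xi^2$. If $q_k<p_k/2$, then $F_k\le0$ unless $x_k<3p_k/4$. In that case $e_k<-1/6$, and so $F_k\le p_k^2\lesssim q_k(S/\gamma)p_k^2e_k^4$. When $|\xi|>1/10$, we use the bound $2w$. In all cases,
\[
\|q-p\|_2^2\lesssim w\min\{1,\xi^2\}+\sum_kq_k\Big\{p_ke_k^2+\frac{Sp_k^2}{\gamma}e_k^4\Big\}.
\]
Now use $p_ke_k^2\le1/(\gamma T)+p_k\{e_k^2-1/(\gamma Tp_k)\}_+$ and sum over rounds. By \eqref{eq:xi}, Lemma \ref{lem:sum} and $p_k/\mu_k=1/S$,
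\[
TR_T(\cA_1,\mu)\lesssim\frac w\gamma\log(2+\gamma T)+\frac1\gamma+\frac1S\sum_k\log(2+\gamma Tp_k).
\]
By concavity and $S\ge K\gamma$, the last term is at most $\gamma^{-1}\log(2+\nu)$.

\paragraph{Lower Bound.} We show that $TR_T^*$ is at least a constant times each of
\begin{equation}\label{eq:three}
\frac{\log(1+\nu)}\gamma,\qquad\frac{w\log(1+\gamma T)}\gamma,\qquad\min\Big\{wT,\frac1\gamma\Big\}.
\end{equation}
If $wT\le1/\gamma$, the third quantity gives the claim. Otherwise, the sum of the three does.

For the first quantity, let all $K$ rates range over $[\gamma,2\gamma]$. Then $\mu_k\partial_kp_k=p_k(1-p_k)\ge1/(6K)$, and Lemma \ref{lem:vt}(b) applies with $m=K$, $a=\gamma$ and $r=1$.

For the second, let $m=\lceil K\gamma\rceil$, so that $m\le K/2$ and $1/m\asymp w$. Give the first $m$ boxes the rate $\min\{1,K\gamma\}$, and give all other boxes a common rate $\vartheta\in[\gamma,2\gamma]$. Both groups contribute an amount of order $K\gamma$ to $S$. Hence $-\partial p_k/\partial\vartheta=p_k(K-m)/S\asymp1/(m\gamma)$ for $k\le m$. By Lemma \ref{lem:vt}(a),
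\[
\E\|q^{(t)}-p\|_2^2\gtrsim\frac{m\,(m\gamma)^{-2}}{(t-1)/\gamma+\gamma^{-2}}\asymp\frac w{1+\gamma(t-1)}.
\]
Summing over $t$ gives the second quantity. If $K\gamma\le1$, then $w=1$ and this also gives the third.

Finally, let $K\gamma>1$, so that $m\le K/10$. Give the rate $1$ to a uniformly random set of $m$ boxes and the rate $\gamma$ to the rest. Then $S\le2m$ is not random. Reveal the rate of each box when it is drawn, which can only help the algorithm. Before a round $t\le K/2$, there are $n\ge K/2$ undrawn boxes. Of these, $M\le m$ have rate $1$, and their positions are uniformly distributed given the past. As in sampling without replacement, $M/n$ is a martingale with mean $m/K$. The expected loss is at least the expected sum of the posterior variances of the $p_k$, which is
\[
\frac{(1-\gamma)^2}{S^2}\,\E\Big[n\cdot\frac Mn\Big(1-\frac Mn\Big)\Big]\ge\frac{(1-\gamma)^2}{4m^2}\cdot\frac K2\cdot\frac mK\cdot\frac45\gtrsim w.
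\]
Sum over $t\le\min\{T,K/2\}$ and use $wK=1/\gamma$. This gives the third quantity in \eqref{eq:three}. \qed

\subsection{Auxiliary Lemmas}\label{sec:aux}
\begin{lemma}\label{lem:sum}
Let $e_k(n)$ be either $\mu_k/\eta_k(n)-1$ or $\tilde\mu_k(n)/\mu_k-1$. For any algorithm and any function $f\ge0$, put $\Sigma_k[f]=\E\sum_{t\le T}q_k^{(t)}f\big(e_k(N_k^{(t)})\big)$. For all $\tau,d,\delta>0$,
\[
\Sigma_k[e^4]\lesssim\frac1{\mu_k},\qquad\Sigma_k[(e^2-\tau)_+]\lesssim\frac{\log(2+1/\tau)}{\mu_k},\qquad\Sigma_k[\psi_{d,\delta}]\lesssim\frac{\log(1+\sqrt{d/\delta})}{\mu_kd}.
\]
\end{lemma}
\begin{proof}
The error $e_k(N_k^{(t)})$ is determined by the past, so we may replace $q_k^{(t)}$ by $\I\{I^{(t)}=k\}$ inside the expectation. Each value of $N_k^{(t)}$ then occurs at most once. Hence $\Sigma_k[f]\le\sum_{n\ge0}\E f(e_k(n))$.

Write $H=H_k(n)$, $e=e_k(n)$, $\lambda=n\mu_k$ and $x=1+\lambda$. We claim that $\E e^4\lesssim x^{-2}$. We use $\E(H-\lambda)^4\le3\lambda^2+\lambda$.
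\begin{itemize}
\item Consider $\eta_k$. Here $|e|\le\lambda+1$, which suffices for $\lambda\le1$. For $\lambda>1$, we have $|e|\le2(|H-\lambda|+1)/\lambda$ on $\{H\ge\lambda/2\}$. The complement has probability at most $\exp(-\lambda/8)$ by Chernoff's bound.
\item Consider $\tilde\mu_k$. For $n=0$, we have $e=-1$. For $0<\lambda\le1$, we have $\E(H-3)_+^4\le\E[H(H-1)(H-2)(H-3)]\le\lambda^4$, so $\E e^4\le2$. For $\lambda>1$, we have $|e|\le(|H-\lambda|+3)/\lambda$.
\end{itemize}
This proves the claim, and summing over $n$ gives the first bound. By Jensen's inequality, we also have $\E e^2\lesssim x^{-1}$ and $\E|e|^{3/2}\lesssim x^{-3/4}$. Since $(e^2-\tau)_+\le\min\{e^2,e^4/\tau\}$, we get $\E(e^2-\tau)_+\lesssim\min\{x^{-1},\tau^{-1}x^{-2}\}$. Summing gives the second bound.

In the same way, $\E\psi_{d,\delta}(e)\lesssim\phi(x)$, where
\[
\phi(x)=\min\Big\{\frac1{\sqrt d\,x^{3/4}},\ \frac1{dx},\ \frac1{d\delta^2x^2},\ \frac1{\sqrt d\,\delta^{5/2}x^2}\Big\}.
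\]
As $\phi$ decreases and $x\ge(n+1)\mu_k$, the sum over $n$ is at most $\mu_k^{-1}\int_0^\infty\phi$. If $\delta\ge d$, split the integral at $\delta^{-2}$ and use the first and fourth entries. This gives $\int\phi\le5/\sqrt{d\delta}$. If $\delta<d$, split it at $d^{-2}$ and $\delta^{-2}$ and use the first three entries in order. This gives $\int\phi\le\{5+2\log(d/\delta)\}/d$. Both expressions are $\lesssim d^{-1}\log(1+\sqrt{d/\delta})$ in their respective ranges.
\end{proof}

Part (a) of the last lemma is a form of the van Trees inequality \citep{gill}. We include the proof because the design is adaptive.

\begin{lemma}\label{lem:vt}
Let $G_1,\dots,G_m$ be disjoint sets of boxes. Set $\mu_k=\vartheta_j$ for $k\in G_j$, and fix all other rates. Let the $\vartheta_j$ be independent, each with the $\mathrm{Beta}(3,3)$ law rescaled to a closed interval of length $h$ inside $(0,1)$. Fix any algorithm, and let $\E$ also average over $\vartheta$.
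\begin{enumerate}
\item[(a)] Let $g(\vartheta)$ be a continuously differentiable vector function, $Q$ a nonnegative quadratic form, and $\hat g$ a bounded function of the seed and the first $t-1$ rounds. Then
\[
\E\,Q(\hat g-g)\ge\sum_{j=1}^m\frac{Q(\E\,\partial g/\partial\vartheta_j)}{J_j},\qquad J_j=\E\frac{\sum_{k\in G_j}N_k^{(t)}}{\vartheta_j(1-\vartheta_j)}+\frac{40}{h^2}.
\]
\item[(b)] Suppose that the $G_j$ are singletons with union $G$, and that every interval is $[a,a(1+r)]\subset(0,1/2]$ with $0<r\le1$. Suppose also that $\mu_k\partial_kq_k^*\gtrsim1/(mr)$ on this cube for all $k\in G$. If each $\bar q^{(t)}$ is a bounded function of $q^{(t)}$, then
\[
\sum_{t=1}^T\sum_{k\in G}\E(\bar q_k^{(t)}-q_k^*)^2\gtrsim\frac1{ar^2}\log\Big(1+\frac{ar^2T}m\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_j$ be the density of $\vartheta_j$. It vanishes at the endpoints and has Fisher information $40/h^2$. The rule that chooses the proposals does not depend on $\vartheta$. Given the seed, the score for $\vartheta_j$ of the joint density of $\vartheta$ and the history is therefore
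\[
\zeta_j=\frac{f_j'(\vartheta_j)}{f_j(\vartheta_j)}+\sum_{s<t}\I\{I^{(s)}\in G_j\}\frac{Y^{(s)}-\vartheta_j}{\vartheta_j(1-\vartheta_j)}.
\]
The first terms are independent and centered. Given $\vartheta$, the sums are martingales, and no two of them move in the same round. So the $\zeta_j$ are orthogonal, and $\E\zeta_j^2=J_j$. Integration by parts in $\vartheta_j$ gives $\E[(\hat g-g)\zeta_j]=\E\,\partial g/\partial\vartheta_j$. Write $Q(z)=\|Pz\|_2^2$ and apply Bessel's inequality to each coordinate of $P(\hat g-g)$. This proves (a).

For (b), take $g=(q_k^*)_{k\in G}$ and $Q=\|\cdot\|_2^2$. Each numerator is $\gtrsim(mar)^{-2}$, and $\sum_jJ_j\le2(t-1)/a+40m/(ar)^2$. Since $\sum_j1/J_j\ge m^2/\sum_jJ_j$, round $t$ contributes at least a constant times $1/\{m+ar^2(t-1)\}$. Comparing the sum over $t$ with an integral completes the proof.
\end{proof}

\end{document}
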